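\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{defi}[theo]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Exact Free Eigenvalue Counts under Unbiased Resampling of Arbitrary
Particle Ensembles: A Maximum-Principle Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
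\maketitle

\begin{abstract}
Free probability predicts the spectrum of a resampled second-moment matrix when
the particles are random, the weights ignore them, and the dimension tends to
infinity. We show that, at any chosen spectral level, the prediction can be met
exactly for every finite ensemble. Given vectors $v_1,\dots,v_N$, finitely
supported count laws $\nu_1,\dots,\nu_N$ and a level $x$, there are dependent
counts $n_i\sim\nu_i$ for which the expected number of eigenvalues of
$\sum_i n_iv_iv_i^\top$ below $x$ equals its value for freely independent
counts. These counts obey the Chernoff bounds of independent ones, with the
exponent divided by four. If the population size must equal $N$, an unbiased
floor-or-ceiling scheme keeps the realized eigenvalue count within $O(\log N)$
of the free value with high probability. As consequences, the free rank and
spectral gap are attained for every ensemble, and a Marchenko--Pastur lower
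bound holds with probability one under a leverage condition alone. The constant
in that bound is asymptotically optimal, and no scheme that reads only the
weights satisfies any such bound. The proof constructs a diffusion operator on
the space of count laws for which the smoothed free counting function is
harmonic.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{resampling} step replaces the weights of $N$ particles in
$\R^d$ by random integer counts with the right means. When $d$ is comparable to
$N$, this spreads the spectrum of the second-moment matrix and can destroy part
of its rank. Song and Lam \cite{songlam} computed the effect for multinomial
and residual resampling. Their answer is a free-probability law, valid in the
limit $d/N\to c$ for particles with independent whitened coordinates and for
weights independent of the particles.

The ensemble of a running filter satisfies none of these assumptions. Its
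particles share ancestors and its weights are likelihoods, and on such an
ensemble the usual schemes need not follow the free law. A resampling scheme,
however, is allowed to look at the particles. This paper asks what an unbiased
scheme can then guarantee on an \emph{arbitrary} ensemble. The answer is again
the free law, now without any limit.

\subsection{Finite-sample results}

Fix vectors $v_i\in\R^d$ and count laws $\nu_i$. Let $\mu_\nu$ be the spectral
law obtained when the counts in $S(n)=\sum_in_iv_iv_i^\top$ are replaced by
freely independent variables (Definition~\ref{def:free}). The main result,
Theorem~\ref{thm:main}, states that for every half-line $J$ there is an
ordinary coupling of $\nu_1,\dots,\nu_N$ with
\begin{equation}
  \E\,\#\{\text{eigenvalues of }S(n)\text{ in }J\}=d\,\mu_\nu(J).
  \label{eq:intro}
\end{equation}
There is no error term and no hypothesis on the vectors.
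Theorem~\ref{thm:fixed} also imposes $\sum_in_i=N$ and controls the realized
count, at a price of $O(\log N)$ eigenvalues.

Both results come from one computation. As a function of the count laws, the
free log-determinant has Hessian $I-(I-P)^{-1}$, where $P$ is a complex
contraction. Because each summand of $S(n)$ has rank one, the diagonal blocks
of $P$ vanish. If the count laws diffuse with covariance $\re(I-P)(I-P)^*$, the
drift of the log-determinant is therefore real. Its imaginary part, which
counts eigenvalues, has no drift.

\subsection{High-dimensional limit}

On Gaussian ensembles $\mu_\nu$ converges to the law of \cite{songlam}, even if
the weights depend on the particles. Moreover, all count vectors with a given
empirical law have that same limiting spectrum, however they are chosen
(Theorem~\ref{thm:gauss}). Hence the value in \eqref{eq:intro} cannot in
general be improved, in either direction, by a scheme with the same empirical
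count law.

\subsection{Consequences}

Placing the endpoint of $J$ at a spectral edge turns \eqref{eq:intro} into an
almost sure statement. The counts can be coupled so that the expected rank is
as large as possible and the free gap at zero contains no eigenvalue
(Corollary~\ref{cor:gap}). If every particle has leverage at most $\gamma<1$,
an unbiased scheme of fixed size retains the fraction $(1-\sqrt\gamma)^2-o(1)$
of the second moment in every direction, with probability one
(Theorem~\ref{thm:mp}). This constant is optimal
(Proposition~\ref{prop:sharp}). In contrast, every unbiased scheme that reads
only the weights loses a positive fraction of the rank on some ensemble of
arbitrarily small leverage (Proposition~\ref{prop:blind}).

\subsection{Relation to prior work}

The limit theory of \cite{songlam} is extended in \cite{songetal} to weights
that depend on a few linear projections. For independent counts and general
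vectors, comparisons with a free model are given in \cite{bbvh,bvh} and
derandomized in \cite{wlz}. They are approximate and require small summands,
with logarithmic factors in $d$.

The closest result on interior eigenvalues is the method of interlacing
families \cite{mss2,mss3}. For each $k$ it produces one outcome whose $k$th
eigenvalue lies on a chosen side of the $k$th root of an expected
characteristic polynomial. It does not prescribe marginals. An exception is a
uniformly random block of the paving in \cite{mss2}, which gives the upper
bound of Theorem~\ref{thm:mp}(i) when all inclusion probabilities equal $1/r$.
One-sided lower bounds are known for rounding under linear costs
\cite{lauzhou} and, with the Marchenko--Pastur constant, for a single multiset
\cite{lwz} and for adaptively weighted samples \cite{dolbeault}. Unbiased
roundings with two-sided norm bounds appear in \cite{akbas,ercan}, and
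\cite{kathuria} guides a rounding walk by a free spectral edge. Those works
control both edges at once, which we do not, but only up to a constant factor.
We know of no earlier form of the identity \eqref{eq:intro}.

Several ingredients are borrowed. Martingale rounding is used in
\cite{deville}, and the idea of obtaining concentration from nearly isotropic
steps is from \cite{bansal}. The passage from a maximum principle to a measure
is the duality for Jensen measures \cite{edwards}. Our fixed-point system is
operator-valued subordination \cite{bms}, known in physics as the coherent
potential approximation \cite{neu}, and its stability bound follows the
Perron--Frobenius argument of \cite{aek}.

\subsection{Notation}

A half-line is an open or closed interval with exactly one finite endpoint. We
write $\C^+$ for the upper half-plane, $\log$ for the principal logarithm,
$\succeq$ for the positive semidefinite order and $\Rightarrow$ for weak
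convergence. For $\lambda=k+u$ with $k\in\mathbb Z$ and $0\le u<1$, the
\emph{rounding law} is $\beta(\lambda):=(1-u)\delta_k+u\delta_{k+1}$.

\section{Resampling Model and Conventions}

\subsection{Particles, weights and counts}

The particles $x_1,\dots,x_N\in\R^d$ and the weights $w_i\ge0$,
$\sum_iw_i=1$, are arbitrary and fixed. In a filter, every statement is read
conditionally on them. Put $\lambda_i:=Nw_i$. A scheme is a law for
$n\in\mathbb Z_{\ge0}^N$, which may depend on both particles and weights. We
consider three properties:
\begin{itemize}
  \item[(A1)] $\sum_in_i=N$ almost surely;
  \item[(A2)] $\E n_i=\lambda_i$ for every $i$;
  \item[(V)] $\Var(\sum_ib_in_i)\le4N$ for every $b\in[0,1]^N$.
\end{itemize}
The first two are the axioms of \cite{songlam}. The third is the variance
condition under which a particle filter keeps its $O(1/N)$ mean-square error
\cite{crisan}.

\subsection{Second-moment matrices}

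The matrices before and after resampling are
$S_w=\frac1N\sum_i\lambda_ix_ix_i^\top$ and
$S_r=\frac1N\sum_in_ix_ix_i^\top$. More generally, for vectors
$v_1,\dots,v_N\in\R^d$ we write
\[
  S(n):=\sum_in_iv_iv_i^\top,\qquad
  \cN_J(n):=\#\{\text{eigenvalues of }S(n)\text{ in }J\},
\]
with multiplicity. The choice $v_i=x_i/\sqrt N$ gives $S(n)=S_r$. If $S_w$ is
invertible, the \emph{whitened} choice $v_i=S_w^{-1/2}x_i/\sqrt N$ compares
$S_r$ with $S_w$. The \emph{leverage} of the ensemble is
\[
  \gamma:=\max_{i:\,w_i>0}\tfrac1N\,x_i^\top S_w^{-1}x_i .
\]
The $w$-average of the maximized quantity is $d/N$, so $\gamma$ plays the role
of the aspect ratio.

\subsection{The free law}

\begin{defi}[Free law of a finite ensemble]\label{def:free}
Let $\nu=(\nu_1,\dots,\nu_N)$ be finitely supported laws on $\R$. Let
$a_1,\dots,a_N$ be freely independent self-adjoint variables with these laws in
a tracial von Neumann algebra with trace $\tau$. The free law $\mu_\nu$ is the
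spectral distribution of
\[
  S_\nu:=\sum_iv_iv_i^\top\otimes a_i
\]
with respect to $\frac1d\tr\otimes\,\tau$.
\end{defi}

The law $\mu_\nu$ is computed from the $N$ scalar equations \eqref{eq:fp}
below. If every $\nu_i$ is a point mass $\delta_{n_i}$, it is the empirical
spectral law of $S(n)$.

\section{Exact Finite-Sample Eigenvalue Counts}

\begin{theo}[Exact realization of the free law]\label{thm:main}
Let $v_1,\dots,v_N\in\R^d$, and let $\nu_1,\dots,\nu_N$ be finitely supported
laws on $\R$.
\begin{itemize}
  \item[(i)] For every half-line $J$ there is a random vector $n$ with
  $n_i\sim\nu_i$ for all $i$ and
  \[
    \E\,\cN_J(n)=d\,\mu_\nu(J).
  \]
  \item[(ii)] For every $z\in\C^+$ there is a random vector $n$ with
  $n_i\sim\nu_i$ for all $i$ such that
  \[
    \E\tr\log\big(z-S(n)\big)-d\int\log(z-x)\,\mu_\nu(dx)
  \]
  is real and nonnegative.
\end{itemize}
In both cases $n$ can be chosen so that, for all positive functions $h_i$,
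\begin{equation}
  \E\prod_ih_i(n_i)\le\prod_i\big(\E\,h_i(n_i)^4\big)^{1/4}.
  \label{eq:L4}
\end{equation}
\end{theo}

Taking $h_i=e^{sf_i}$ in \eqref{eq:L4} gives the Chernoff bounds of
independent counts with the exponent divided by four. Expanding at $s=0$ gives
\begin{equation}
  \Var\Big(\sum_if_i(n_i)\Big)\le4\sum_i\Var f_i(n_i).
  \label{eq:var}
\end{equation}
For $\nu_i=\beta(\lambda_i)$ the coupling thus satisfies (A2) and (V), and its
total size is $N+O_{\mathbb P}(\sqrt N)$. The next theorem fixes the size.

\begin{theo}[Fixed size and logarithmic rigidity]\label{thm:fixed}
Let $v_1,\dots,v_N\in\R^d$, let $w$ be any weights, and put
$\nu_i=\beta(\lambda_i)$. For every half-line $J$ there is a scheme satisfying
(A1), (A2) and (V), with
$n_i\in\{\lfloor\lambda_i\rfloor,\lceil\lambda_i\rceil\}$, such that
\[
  \mathbb P\Big(\big|\cN_J(n)-d\,\mu_\nu(J)\big|\ge\log N+9+s\Big)\le e^{-s}
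  \qquad\text{for all }s\ge0 .
\]
\end{theo}

\begin{rem}[Tight frames]
Suppose that $\sum_iv_iv_i^\top=I$, that $\|v_i\|^2=c$ for all $i$, and that
all count laws equal $\nu_1$. By Tool~S.1, $\mu_\nu$ has $R$-transform
$\zeta\mapsto R_{\nu_1}(c\zeta)$, whatever the frame. For Bernoulli counts this
is Wachter's law, the limit for Haar-random frames. Thus every equal-norm tight
frame, however coherent, can be subsampled so as to match the Haar limit at any
one level.
\end{rem}

\begin{rem}[The coupling must depend on the level]\label{rem:level}
Let $d=1$, $v_1=v_2=1$ and $\nu_1=\nu_2=\beta(1/2)$. Then $\mu_\nu$ is the
arcsine law on $[0,2]$. A coupling gives $S(n)$ the values $0,1,2$ with
probabilities $\alpha/2,1-\alpha,\alpha/2$. For $J=(-\infty,x)$ with $0<x<1$,
Theorem~\ref{thm:main}(i) holds with $\alpha=2\mu_\nu(J)$. No single $\alpha$
works for all $x$.
\end{rem}

\section{Rank and the Spectral Gap}

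The rank-and-gap transition of \cite{songlam} has the following counterpart for
an arbitrary finite ensemble. It covers both the full-rank and the
rank-deficient regime.

\begin{coro}[Free rank and free gap]\label{cor:gap}
Let the $\nu_i$ be finitely supported in $[0,\infty)$, and put
$e_-:=\inf(\supp\mu_\nu\setminus\{0\})$. There is a coupling satisfying
\eqref{eq:L4} for which $S(n)$ almost surely has no eigenvalue in $(0,e_-)$ and
\[
  \E\operatorname{rank}S(n)=d\,\big(1-\mu_\nu(\{0\})\big).
\]
No coupling has a larger expected rank.
\end{coro}

The edges of the free law can be bounded by the leverage alone.

\begin{theo}[Almost sure Marchenko--Pastur bounds]\label{thm:mp}
Let $S_w$ be invertible, and let $\gamma$ be the leverage.
\begin{itemize}
  \item[(i)] There is a coupling of the laws $\beta(\lambda_i)$, satisfying
  \eqref{eq:L4}, with $S_r\succeq(1-\sqrt\gamma)_+^2S_w$ almost surely. There
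  is another with $S_r\preceq(1+\sqrt\gamma)^2S_w$ almost surely.
  \item[(ii)] Let $N\ge3$ and $\varepsilon=\sqrt{(\log N)/N}$. There is a
  scheme satisfying (A1), (A2) and (V) such that, almost surely,
  \[
    S_r\succeq\big(\sqrt{1-\varepsilon}-\sqrt\gamma\big)_+^2\,S_w .
  \]
\end{itemize}
\end{theo}

Part (ii) also applies to centered covariances: append the coordinate $1$ to
each particle, compute $\gamma$ for the extended ensemble, and take Schur
complements.

Call a scheme \emph{blind} if its law depends only on the weights. Multinomial
and residual resampling are blind. So are stratified and systematic resampling,
unless the particles are first sorted by position.

\begin{prop}[Blind schemes lose rank]\label{prop:blind}
Let $d,k\ge2$ and $N=2dk$. For every blind scheme satisfying (A2) there is a
weighted ensemble with invertible $S_w$ and leverage $2/k$ on which
$\E\dim\ker S_r\ge d\,(1/2-1/d)^k$.
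\end{prop}

\section{Gaussian Ensembles and Optimality}

Let the particles be the columns of the upper-left $d\times N$ corner of an
infinite array of independent standard Gaussians. Suppose that
$d/N\to c\in(0,\infty)$, and take $v_i=x_i/\sqrt N$. As in \cite{songlam}, for
a law $\rho$ on $[0,\infty)$ let $\cT_c(\rho)$ be the law whose Stieltjes
transform $m$ solves
\begin{equation}
  z=-\frac1{m(z)}+\int\frac{t}{1+ct\,m(z)}\,\rho(dt),\qquad z\in\C^+ .
  \label{eq:Tc}
\end{equation}

\begin{theo}[One limit for all schemes]\label{thm:gauss}
For almost every array the following hold, along any subsequence of $N$.
\begin{itemize}
  \item[(i)] For every sequence of vectors $n\in\mathbb Z_{\ge0}^N$ with
  $\frac1N\sum_i\delta_{n_i}\Rightarrow\rho$, the empirical spectral law of
  $S(n)$ converges to $\cT_c(\rho)$.
  \item[(ii)] For every sequence of finitely supported count laws with
  $\frac1N\sum_i\nu_i\Rightarrow\rho$, we have
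  $\mu_\nu\Rightarrow\cT_c(\rho)$.
\end{itemize}
The counts and the count laws may depend on the array in any way.
\end{theo}

Part (i) is a direct consequence of Gaussian concentration. Its role here is to
show that Theorems~\ref{thm:main} and~\ref{thm:fixed} identify the right
benchmark. On Gaussian ensembles, looking at the particles gains nothing in the
bulk once the empirical count law is fixed. On every other ensemble, it is
enough to recover the free value at a chosen level.

\begin{prop}[Sharpness of the lower constant]\label{prop:sharp}
Let $0<\gamma_0<1$ and $\kappa>(1-\sqrt{\gamma_0})^2$. There are weighted
ensembles of arbitrarily large size and of leverage at most $\gamma_0$ on which
no scheme satisfying (A2) has $S_r\succeq\kappa S_w$ almost surely.
\end{prop}

\section{Discussion and Limitations}

The finite-sample results use no model for the particles or the weights. They
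therefore apply at every step of a filter, whatever its likelihood and history.
Four limitations should be noted.

First, each coupling serves one level. Remark~\ref{rem:level} shows that all
levels cannot be served together. We do not claim that the two bounds of
Theorem~\ref{thm:mp}(i) hold for a single coupling.

Second, the exact identity allows a random total size. Imposing (A1) costs
$O(\log N)$ eigenvalues in Theorem~\ref{thm:fixed}. In
Theorem~\ref{thm:mp}(ii) it costs a vanishing shift of the edge, and the counts
need not be floors or ceilings.

Third, the couplings are obtained by duality. The proof suggests a diffusion
for sampling them, but we prove no bound on running time and report no
simulations.

Fourth, beyond property (V), nothing is claimed about filtering accuracy.

\section{Conclusion}

The free-probability law for resampling was known as a limit for random
ensembles with exogenous weights. It is also a finite-sample guarantee. For any
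ensemble, any finitely supported count laws and any level, some coupling has
exactly the free expected eigenvalue count. The free rank, the free gap and a
sharp almost sure Marchenko--Pastur bound follow. An efficient sampler for
these couplings is the main open problem.

\clearpage
\begin{center}{\Large\bfseries Supplementary Material}\end{center}
\setcounter{section}{-1}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\thesectiondis}{S.\arabic{section}}

Sections S.1--S.3 prove three lemmas. The remaining sections prove the results
of the main text in order.

\section{Tool Inventory}

\textbf{Tool S.1 (Operator-valued $R$-transform \cite[Chs.~9--10]{mingo}).}
The operators $v_iv_i^\top\otimes a_i$ are free over $M_d(\C)$, with
$R$-transforms $b\mapsto R_{\nu_i}(v_i^\top bv_i)\,v_iv_i^\top$. Hence, for
large $|z|$, the matrix $G=(\mathrm{id}\otimes\tau)(z-S_\nu)^{-1}$ satisfies
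$G^{-1}=z-\sum_iR_{\nu_i}(v_i^\top Gv_i)\,v_iv_i^\top$.

\textbf{Tool S.2 (Earle--Hamilton \cite{earle}).} A holomorphic map of a
bounded domain in $\C^N$ into a compact subset of that domain has exactly one
fixed point.

\textbf{Tool S.3 (Free variables maximize rank \cite{acsy}).} Let $(a_i)$ and
$(b_i)$ be self-adjoint tuples in tracial von Neumann algebras, where the $a_i$
are free and each $b_i$ has the law of $a_i$. For every matrix $F$ of
noncommutative polynomials, the von Neumann rank of $F(b)$ is at most that of
$F(a)$. This tool is used only for Corollary~\ref{cor:gap}.

\textbf{Tool S.4 (Gaussian sample covariances \cite{silverstein,baiyin}).} In
the setting of Section~V, for deterministic count vectors with
$\frac1N\sum_i\delta_{n_i}\Rightarrow\rho$, the expected spectral law of $S(n)$
converges to $\cT_c(\rho)$. If $c<1$, the least eigenvalue of
$\sum_iv_iv_i^\top$ tends almost surely to $(1-\sqrt c)^2$.

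\section{A Maximum Principle}

Let $\cK$ be a compact convex polytope and let $\cB\subset\cK$ be closed and
contain the vertices. Each point of $\cK$ lies in exactly one relatively open
face. Suppose that at each $p\notin\cB$ we are given finitely many directions
tangent to that face, not all zero. No regularity in $p$ is required. Let
$Lu(p)$ be the sum of the second derivatives of $u$ at $p$ along these
directions. Call $u$ \emph{subharmonic} if it is continuous on $\cK$, is $C^2$
on each relatively open face, and satisfies $Lu\ge0$ outside $\cB$.

\begin{lemma}\label{lem:max}
For each $p_0\in\cK$ there is a random point $p\in\cB$ such that
$\E u(p)\ge u(p_0)$ for all subharmonic $u$ simultaneously.
\end{lemma}

\begin{proof}
Let $u$ be subharmonic and let $\epsilon>0$. Outside $\cB$ we have
$L(u+\epsilon\|\cdot\|^2)>0$, so $u+\epsilon\|\cdot\|^2$ cannot attain its
maximum there. Letting $\epsilon\to0$ gives $\max_\cB u\ge u(p_0)$.

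The functions $u|_\cB-u(p_0)$ therefore form a convex cone in $C(\cB)$ that
misses the open cone of strictly negative functions. By the Hahn--Banach
theorem, some nonzero continuous functional is nonnegative on the first cone
and nonpositive on the second. It is a positive measure, and its normalization
is the law of $p$.
\end{proof}

\section{The Fixed-Point System}

Fix $z\in\C^+$, put $\eta=\im z$, and fix finite sets $E_i\subset\R$. Let $\cK$
be the polytope of all $\nu=(\nu_i)$ with $\nu_i$ a law on $E_i$. Its vertices
are the deterministic vectors $n$. Define
\[
  \Lambda(\nu):=d\int\log(z-x)\,\mu_\nu(dx),\qquad
  \Phi:=\tfrac1\pi\im\Lambda .
\]
At a vertex, $\Lambda=\tr\log(z-S(n))$. Indices with $v_i=0$ do not affect
$\Lambda$ and are omitted in this section.

For $\omega\in(\C^+)^N$ put
\[
  g_i=\int\frac{\nu_i(dt)}{\omega_i-t},\qquad r_i=\omega_i-\frac1{g_i},\qquad
  G=\Big(z-\sum_jr_jv_jv_j^\top\Big)^{-1},\qquad\Gamma_{ij}=v_i^\top Gv_j .
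\]
The Nevanlinna representation of $1/g_i$ reads
$r_i=\int t\,\nu_i(dt)+\int(\omega_i-s)^{-1}\varrho_i(ds)$, where $\varrho_i$
is a positive measure of mass $\Var\nu_i$. Hence $\im r_i\le0$, so $G$ is well
defined, and $r_i$ is bounded when $\im\omega_i$ is bounded below. Consider the
system
\begin{equation}
  \Gamma_{ii}=g_i\qquad(1\le i\le N).
  \label{eq:fp}
\end{equation}
We also write
\[
  y_i(t)=\frac1{\omega_i-t}-g_i,\qquad\sigma_i^2=\int|y_i|^2d\nu_i,\qquad
  Q_{ij}=\frac{\Gamma_{ij}^2}{g_i^2g_j^2}\ \ (i\ne j),\qquad Q_{ii}=0 .
\]

\begin{lemma}\label{lem:fp}
System \eqref{eq:fp} has a unique solution $\omega\in(\C^+)^N$. The solution
and $\Lambda$ are smooth on $\cK$, up to the boundary. At the solution, the
symmetric matrix $(\sigma_i|Q_{ij}|\sigma_j)$ has norm less than $1$. For every
variation $\dot\nu$ of the laws,
\begin{equation}
  D\Lambda[\dot\nu]=\sum_i\int\log(\omega_i-t)\,\dot\nu_i(dt).
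  \label{eq:grad}
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1 (existence and uniqueness).} Let $G_i$ be $G$ with the $i$th
term omitted. The Sherman--Morrison formula gives
$1/\Gamma_{ii}=1/(v_i^\top G_iv_i)-r_i$. Thus \eqref{eq:fp} says that
$\omega=F(\omega)$, where $F_i=1/(v_i^\top G_iv_i)$. Since
$\im G_i^{-1}\succeq\eta I$, we have
$-\im v_i^\top G_iv_i\ge\eta\|G_iv_i\|^2$, and so
\[
  \im F_i\ge\frac{\eta}{\|v_i\|^2},\qquad
  |F_i|\le\frac{\|G_i^{-1}\|^2}{\eta\|v_i\|^2}.
\]
On $U=\{\im\omega_i>\eta/(2\|v_i\|^2)\text{ for all }i\}$ the $r_j$ are
bounded, so $|F_i|\le C$ there. Tool~S.2 applies on
$U\cap\{\max_i|\omega_i|<C+1\}$, and every fixed point lies in this set.

\textbf{Step 2 (contraction).} The identity $-\im G=G^*(\im G^{-1})G$ gives
\[
  -\im g_i=\eta\|Gv_i\|^2+\sum_j|\Gamma_{ij}|^2(-\im r_j).
\]
The definitions of $r_i$ and $g_i$ give two more expressions,
\[
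  -\im g_i=|g_i|^2(\im\omega_i-\im r_i)=(|g_i|^2+\sigma_i^2)\im\omega_i .
\]
In particular $-\im r_j=\sigma_j^2\im\omega_j/|g_j|^2$. Cancel the term $j=i$
and divide by $|g_i|^2$ to obtain
\[
  \im\omega_i>\sum_j|Q_{ij}|\,\sigma_j^2\,\im\omega_j .
\]
So the nonnegative matrix $(|Q_{ij}|\sigma_j^2)$ has spectral radius less than
$1$. It has the same nonzero eigenvalues as $(\sigma_i|Q_{ij}|\sigma_j)$.

\textbf{Step 3 (linearization).} Let dots denote first-order variations. Since
$\dot\nu_i$ has total mass zero,
\[
  \dot g_i=\int y_i\,d\dot\nu_i-\Big(g_i^2+\int y_i^2\,d\nu_i\Big)\dot\omega_i,
  \qquad \dot g_i=g_i^2(\dot r_i-\dot\omega_i).
\]
Therefore $g_i^2\dot r_i=\int y_i\,d\dot\nu_i-\dot\omega_i\int y_i^2\,d\nu_i$.
The linearization of \eqref{eq:fp} is $\sum_j\Gamma_{ij}^2\dot r_j=\dot g_i$.
The term $j=i$ cancels, and what remains is
\begin{equation}
  \dot\omega_i=-\sum_jQ_{ij}\Big(\int y_j\,d\dot\nu_j
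    -\dot\omega_j\int y_j^2\,d\nu_j\Big).
  \label{eq:lin}
\end{equation}
By Step~2, $\dot\nu=0$ forces $\dot\omega=0$. The implicit function theorem and
uniqueness show that $\omega$ is smooth in $\nu\in\cK$ and holomorphic in $z$.

\textbf{Step 4 (identification).} For $z=\mathrm is$ with $s$ large, take the
matrix $G$ of Tool~S.1 and put
$\omega_i=R_{\nu_i}(v_i^\top Gv_i)+1/(v_i^\top Gv_i)$. This point lies in
$(\C^+)^N$ and solves \eqref{eq:fp}. By analytic continuation,
$\tr G=d\int(z-x)^{-1}\mu_\nu(dx)$ throughout $\C^+$. Now consider
\[
  \Psi=\tr\log\Big(z-\sum_ir_iv_iv_i^\top\Big)
  +\sum_i\Big[\int\log(\omega_i-t)\,\nu_i(dt)-\log(\omega_i-r_i)\Big].
\]
Regard $\omega$ and $r$ as independent variables. Then
$\partial_{r_i}\Psi=(\omega_i-r_i)^{-1}-\Gamma_{ii}$ and
$\partial_{\omega_i}\Psi=g_i-(\omega_i-r_i)^{-1}$, and both vanish at the
solution. Along the solution, the $z$-derivative of $\Psi$ is therefore
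$\tr G$, which is also the $z$-derivative of $\Lambda$. As
$z=\mathrm is\to\infty$, the $r_i$ stay bounded and $\im\omega_i\to\infty$, so
both functions equal $d\log z+o(1)$. Hence $\Psi=\Lambda$, and stationarity
gives \eqref{eq:grad}.
\end{proof}

\section{The Hessian and the Diffusion Operator}

For $\nu\in\cK$ let $\cH_\nu=\bigoplus_iL_0^2(\nu_i)$, where $L_0^2(\nu_i)$
consists of the complex functions of mean zero. The inner product is
$\langle f,h\rangle=\sum_i\int f_i\bar h_i\,d\nu_i$. Through
$\dot\nu_i=\varphi_i\nu_i$, the real elements $\varphi\in\cH_\nu$ are exactly
the directions tangent to the open face containing $\nu$. We extend derivatives
complex-multilinearly to $\cH_\nu$. Then
\begin{equation}
  D^2u[\varphi,\bar\varphi]
  =D^2u[\re\varphi,\re\varphi]+D^2u[\im\varphi,\im\varphi].
  \label{eq:reim}
\end{equation}
Define an operator $P$ on $\cH_\nu$ by
\[
  (Pf)_i=y_i\sum_jQ_{ij}\int y_jf_j\,d\nu_j ,
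\]
with zero rows and columns at indices where $v_i=0$.

\begin{lemma}\label{lem:hess}
The diagonal blocks of $P$ vanish, and $\|P\|<1$. For $f\in\cH_\nu$ and
$\varphi=(I-P)f$,
\[
  D^2\Lambda[\varphi,\bar\varphi]=\|Pf\|^2-\langle Pf,f\rangle .
\]
\end{lemma}

\begin{proof}
The blocks vanish because $Q_{ii}=0$. By Cauchy--Schwarz,
$\|(Pf)_i\|\le\sum_j\sigma_i|Q_{ij}|\sigma_j\|f_j\|$, so $\|P\|<1$ by
Lemma~\ref{lem:fp}.

Let $\varphi$ be a real direction, let $\dot\omega$ be the induced variation,
and put $f_i=\varphi_i-\dot\omega_iy_i$. Multiplying \eqref{eq:lin} by $y_i$
gives $\dot\omega_iy_i=-(Pf)_i$, so that $\varphi=(I-P)f$. Differentiating
\eqref{eq:grad} gives, for any second real direction $\psi$,
\[
  D^2\Lambda[\varphi,\psi]=\sum_i\dot\omega_i\int y_i\psi_i\,d\nu_i
  =-\sum_i\int(Pf)_i\,\psi_i\,d\nu_i,\qquad f=(I-P)^{-1}\varphi .
\]
By bilinearity this holds for complex $\varphi$ and $\psi$. With
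$\psi=\bar\varphi$ the right side is $-\langle Pf,f-Pf\rangle$.
\end{proof}

Let $W\subset\cH_\nu$ be a nonzero subspace with orthonormal basis $(f^k)$, and
put $\varphi^k=(I-P)f^k$. Define
\begin{equation}
  Lu:=\sum_kD^2u[\varphi^k,\bar\varphi^k].
  \label{eq:L}
\end{equation}
By \eqref{eq:reim}, this is an operator of the type in Lemma~\ref{lem:max},
with directions $\re\varphi^k$ and $\im\varphi^k$. They are not all zero
because $I-P$ is invertible. Since $\tr P=0$, Lemma~\ref{lem:hess} yields the
key identity
\begin{equation}
  L\Lambda=\sum_k\|Pf^k\|^2+\tr(P\,\Pi_{W^\perp}),
  \label{eq:key}
\end{equation}
where $\Pi_{W^\perp}$ is the orthogonal projection onto $W^\perp$. When $P=0$
and $W=\cH_\nu$, the operator $L$ generates $N$ independent Wright--Fisher
diffusions, which are absorbed at the independent coupling. The factor $I-P$ is
the correction required by the geometry of the ensemble.

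\section{Proof of Theorem~\ref{thm:main}}\label{sec:pfmain}

\textbf{Part (ii).} Take $E_i=\supp\nu_i$, let $\cB$ be the vertex set of
$\cK$, and use \eqref{eq:L} with $W$ the whole space at every other point.
Lemma~\ref{lem:max}, started at the given laws, produces a random vertex $n$.
The coordinate functions $\pm\nu_i(\{t\})$ are subharmonic, so $n_i\sim\nu_i$.
By \eqref{eq:key}, $L\Lambda$ is real and nonnegative. Hence $\im\Lambda$,
$-\im\Lambda$ and $\re\Lambda$ are all subharmonic, which proves (ii).

\textbf{Inequality \eqref{eq:L4}.} Let
$u(\nu)=\prod_i(\int h_i^4\,d\nu_i)^{1/4}$. At a point $\nu$, let
$\chi_i\in\cH_\nu$ have $i$th block $h_i^4/\int h_i^4\,d\nu_i-1$ and all other
blocks zero, and let $\chi=\sum_i\chi_i$. Moving a distance $s$ in a real
direction $\varphi$ multiplies $u$ by
$\prod_i(1+s\langle\varphi,\chi_i\rangle)^{1/4}$. Therefore
\[
  D^2u[\varphi,\varphi]=\frac u{16}\Big(\langle\varphi,\chi\rangle^2
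  -4\sum_i\langle\varphi,\chi_i\rangle^2\Big).
\]
Summing over the directions and using Parseval's identity,
\[
  Lu=\frac u{16}\Big(\|(I-P)^*\chi\|^2-4\sum_i\|(I-P)^*\chi_i\|^2\Big).
\]
The first norm squared is at most $4\|\chi\|^2=4\sum_i\|\chi_i\|^2$. The $i$th
block of $P^*\chi_i$ vanishes, so $\|(I-P)^*\chi_i\|\ge\|\chi_i\|$. Thus $-u$
is subharmonic, and $\E u(n)\le u(\nu)$ is \eqref{eq:L4}.

\textbf{Part (i).} By taking complements we may assume that $J=(x,\infty)$ or
$J=[x,\infty)$. Put $z_j=x+1/j+\mathrm i/j^2$ in the first case and
$z_j=x-1/j+\mathrm i/j^2$ in the second. Then $\frac1\pi\im\log(z_j-t)$
converges boundedly to $\mathbf 1_J(t)$ for every real $t$. The couplings for
$z_j$ are laws on one finite set, so a subsequence converges. The marginals,
inequality \eqref{eq:L4} and the identity $\E\Phi(n)=\Phi(\nu)$ all pass to the
limit. $\square$

\section{Proof of Theorem~\ref{thm:fixed}}

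\textbf{Step 1 (the operator).} Fix $z\in\C^+$ and take
$E_i=\{k_i,k_i+1\}$ with $k_i=\lfloor\lambda_i\rfloor$. Use the coordinates
$p_i=\nu_i(\{k_i+1\})$, with starting point $p_i^0=\lambda_i-k_i$. We work on
the slice of $[0,1]^N$ on which $\sum_ip_i$ equals the integer $\sum_ip_i^0$.
Let $q=q(p)$ be the number of fractional coordinates, so that
$\dim\cH_\nu=q$, and let $\cB=\{q\le15\}$.

Outside $\cB$, let $W$ consist of those $f$ for which $\varphi=(I-P)f$ is
annihilated by the derivatives of both $\sum_ip_i$ and $\Phi$. This subspace
has codimension at most two. Both derivatives are real functionals, so they
annihilate $\re\varphi$ and $\im\varphi$ separately. In particular the
directions are tangent to the slice. By \eqref{eq:key} and $\|P\|<1$,
\[
  |L\Phi|\le2/\pi .
\]
Let $H(p)$ be the sum of the entropies of the $\nu_i$. Then
$0\le H\le q\log2$ and $D^2H[\varphi,\bar\varphi]=-\|\varphi\|^2$. Since
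$\tr P=0$, the squared Hilbert--Schmidt norm of $I-P$ is at least $q$. Omitting
at most two basis vectors lowers it by at most $8$. Hence
\[
  LH\le-(q-8).
\]

\textbf{Step 2 (two Lyapunov functions).} The first derivative of $\Phi$
vanishes along our directions. For $q\ge16$ it follows that
\[
  L\big[e^{\pm\Phi}(1+H)\big]
  \le e^{\pm\Phi}\Big[\tfrac2\pi(1+q\log2)-(q-8)\Big]\le0 .
\]
Next let $b\in[0,1]^N$. The derivative of $b\cdot p$ is represented by an
element of $\cH_\nu$ of squared norm $\sum_ib_i^2p_i(1-p_i)\le q/4$. As
$\|I-P\|\le2$, this gives $L(b\cdot p)^2\le2q$. So
$L[(b\cdot p)^2+4H]\le0$ for $q\ge16$. Lemma~\ref{lem:max} now produces a
random $p\in\cB$ with
\[
  \E p=p^0,\qquad\E e^{\pm(\Phi(p)-\Phi(p^0))}\le1+N\log2\le2N,\qquad
  \Var(b\cdot p)\le4N\log2 .
\]

\textbf{Step 3 (the last coordinates).} Round the $q\le\min(15,N)$ fractional
coordinates of $p$ by systematic resampling, which preserves their means and
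their integer sum. The resulting counts $n$ satisfy (A1) and (A2), and they are
floors or ceilings. Given $p$, the range of $b\cdot n$ has length at most
$q/2$. This step therefore adds at most $q^2/16<N$ to the variance, and (V)
follows.

By \eqref{eq:grad}, each $\partial\Phi/\partial p_i$ lies in $[0,1]$. The total
upward and the total downward movement in this step are equal, so each is at
most $15/2$. Hence $\Phi$ changes by at most $15/2$, and
\[
  \E e^{|\Phi(n)-\Phi(p^0)|}\le4Ne^{15/2}\le e^9N .
\]
Let $z=z_j$ and pass to a subsequential limit as in Section~\ref{sec:pfmain}.
This gives $\E e^{|\cN_J(n)-d\mu_\nu(J)|}\le e^9N$, and Markov's inequality
completes the proof. $\square$

\section{Proof of Corollary~\ref{cor:gap}}

A coupling is a commuting tuple with the laws $\nu_i$. By Tool~S.3, every
coupling satisfies $\E\dim\ker S(n)\ge d\,\mu_\nu(\{0\})$. Apply
Theorem~\ref{thm:main}(i) with $J=(-\infty,e_-)$ if $0<e_-<\infty$, and with
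$J=(-\infty,0]$ otherwise. Then
\[
  d\,\mu_\nu(\{0\})\le\E\dim\ker S(n)\le\E\cN_J(n)=d\,\mu_\nu(\{0\}).
\]
Equality holds throughout, so almost surely every eigenvalue in $J$ is zero. If
$e_-=\infty$, the same chain shows that $S(n)=0$. $\square$

\section{Proof of Theorem~\ref{thm:mp}}

\textbf{Step 1 (the free support).} Use the whitened vectors, so that
$\sum_i\lambda_iv_iv_i^\top=I$. Let $0<\theta\le1$ and
$\nu_i=\beta(\theta\lambda_i)$. We claim that
\begin{equation}
  \supp\mu_\nu\subset
  \big[(\sqrt\theta-\sqrt\gamma)_+^2,\ (\sqrt\theta+\sqrt\gamma)^2\big].
  \label{eq:supp}
\end{equation}
We adapt the norm estimate of \cite{voiculescu}. Realize the $a_i$ on the free
product $\mathcal F$ of the spaces $L^2(\nu_i)$. Let $\Pi_i$ project onto the
words that begin with the letter $i$. These projections are mutually
orthogonal, and $\Pi_i=0$ if $\nu_i$ is a point mass.

Otherwise write $\theta\lambda_i=k+\sin^2\alpha$, with $k$ an integer and
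$0<\alpha<\pi/2$. Then $\mathcal F=\C^2\otimes\mathcal F'$, where $\Pi_i$
projects onto the second coordinate and $a_i-k$ projects onto
$(\sin\alpha,\cos\alpha)\otimes\mathcal F'$. Let $\zeta$ be a unit vector with
$\|\Pi_i\zeta\|=\sin\phi$, $0\le\phi\le\pi/2$. By the triangle inequality,
$\|(a_i-k)\zeta\|$ lies between $\max\{0,\sin(\alpha-\phi)\}$ and
$\sin(\alpha+\phi)$. It is therefore within $\sin\phi$ of $\sin\alpha$. Since
$s\mapsto\sqrt{k+s^2}$ is $1$-Lipschitz, every $\zeta\in\mathcal F$ satisfies
\[
  \Big|\,\|a_i^{1/2}\zeta\|-\sqrt{\theta\lambda_i}\,\|\zeta\|\,\Big|
  \le\|\Pi_i\zeta\| .
\]
This also holds trivially for point masses. For a unit vector
$\xi\in\C^d\otimes\mathcal F$, apply it to $\zeta_i=(v_i^\top\otimes1)\xi$. We
have
\[
  \sum_i\|a_i^{1/2}\zeta_i\|^2=\langle S_\nu\xi,\xi\rangle,\qquad
  \sum_i\lambda_i\|\zeta_i\|^2=1,\qquad
  \sum_i\|\Pi_i\zeta_i\|^2\le\gamma\sum_i\|(1\otimes\Pi_i)\xi\|^2\le\gamma .
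\]
The triangle inequality in $\R^N$ gives
$|\langle S_\nu\xi,\xi\rangle^{1/2}-\sqrt\theta|\le\sqrt\gamma$, which proves
\eqref{eq:supp}.

\textbf{Step 2 (part (i)).} Take $\theta=1$ and apply
Theorem~\ref{thm:main}(i) to each of the two open half-lines outside the
interval \eqref{eq:supp}. In each case $\E\cN_J=0$, so $\cN_J=0$ almost surely.

\textbf{Step 3 (part (ii)).} Take $\theta=1-\varepsilon$. As in Step~2, there
are counts $n'$ with means $\theta\lambda_i$ that satisfy \eqref{eq:L4} and,
almost surely, the required lower bound. Inequality \eqref{eq:L4} and
Hoeffding's lemma give $\E\exp(s\sum_i(n_i'-\theta\lambda_i))\le e^{Ns^2/2}$.
Hence
\[
  \mathbb P\Big(\sum_in_i'>N\Big)\le e^{-\varepsilon^2N/2}=N^{-1/2}
  \le\varepsilon .
\]
Let $n''$ be $n'$ conditioned on $\sum_in_i'\le N$. Then
$\Delta_i:=\lambda_i-\E n_i''\ge0$. If all $\Delta_i$ vanish, put $n=n''$.
Otherwise add to $n''$ exactly $N-\sum_in_i''$ independent draws from the law
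proportional to $(\Delta_i)$. The expected number of draws is
$\sum_i\Delta_i$, so the result $n$ satisfies (A1) and (A2). Adding particles
preserves the lower bound.

For (V), let $b\in[0,1]^N$ and let $\bar b$ be its mean under one added draw,
with $\bar b=0$ if there are none. Given $n''$, the variable $b\cdot n$ has
variance at most $N/4$ and mean $N\bar b+\sum_i(b_i-\bar b)n_i''$. By
\eqref{eq:var}, this mean has variance at most $N/(1-N^{-1/2})$. For $N\ge3$
the total is less than $4N$. $\square$

\section{Proof of Proposition~\ref{prop:blind}}

Put $dk$ particles with $\lambda_i=3/2$ at the origin. Give the other $dk$
particles $\lambda_i=1/2$, and assign them uniformly at random to the standard
basis vectors, $k$ to each. Then $S_w=\frac k{2N}I$, and the leverage is $2/k$.

Because the scheme is blind, the counts are independent of the assignment. Let
$M$ be the number of particles of the second kind with count zero. By (A2),
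$\E M\ge dk/2$. Given the counts, a fixed axis loses all its particles with
probability $\binom Mk/\binom{dk}k\ge((M-k)_+/(dk))^k$. By Jensen's inequality
the expected nullity is at least $d(1/2-1/d)^k$. Some fixed assignment attains
at least this average. $\square$

\section{Proof of Theorem~\ref{thm:gauss}}

\textbf{Part (i).} Let $f\in C_c^1(\R)$, and let $C_f$ be the Lipschitz
constant of $s\mapsto f(s^2)$. Fix $M$ and $n\in\{0,\dots,M\}^N$. As in
\cite{guionnet}, the Hoffman--Wielandt inequality for singular values shows
that $\frac1d\tr f(S(n))$ is a Lipschitz function of the particle matrix, with
constant $C_f\sqrt{M/(dN)}$. By Gaussian concentration, it deviates from its
mean by more than $\epsilon$ with probability at most
$2\exp(-\epsilon^2dN/(2MC_f^2))$. There are only $(M+1)^N$ such vectors $n$. By
the Borel--Cantelli lemma, almost surely the largest deviation tends to zero,
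for every $M$ and every $f$ in a countable dense family.

Fix an array with this property. Truncating a count vector at $M$ changes
$S(n)$ by rank at most $\#\{i:n_i>M\}$. The spectral distribution function
therefore changes by at most $\rho((M,\infty))/c+o(1)$, and so does its
expectation, computed with $n$ held fixed. Let $N\to\infty$ and then
$M\to\infty$, and apply Tool~S.4.

\textbf{Part (ii).} Fix the same array and a continuity point $x$ of
$\cT_c(\rho)$. Let $n$ be the coupling of Theorem~\ref{thm:main}(i) for
$J=(-\infty,x)$. By \eqref{eq:var}, its empirical law converges to $\rho$ in
probability. Part (i), applied along almost surely convergent subsequences, and
bounded convergence give $\mu_\nu(J)=\E\cN_J(n)/d\to\cT_c(\rho)(J)$. $\square$

\section{Proof of Proposition~\ref{prop:sharp}}

Choose $\gamma_1<\gamma_0$ and then a small $p>0$ such that, with
$c=p\gamma_1$,
\[
  \frac{\gamma_1}{(1-\sqrt c)^2}<\gamma_0,\qquad
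  \frac{(1-\sqrt{\gamma_1})^2}{(1-\sqrt c)^2}<\kappa .
\]
Take $N-1$ Gaussian particles with $\lambda_i=p$ and $d/N\to c$. Give the
remaining weight to one particle at the origin. Almost surely, the least
eigenvalue of $S_w$ tends to $p(1-\sqrt c)^2$ and $\max_i\|x_i\|^2/N\to c$. The
leverage is therefore eventually below $\gamma_0$.

Suppose that a scheme as in the statement existed for infinitely many $N$. By
(A2), it gives positive probability to a count vector with
$\sum_{i<N}n_i\le p(N-1)$. Along a subsequence, the empirical laws of these
vectors converge to a law $\rho$ on $\mathbb Z_{\ge0}$ with mean at most $p$.
By Theorem~\ref{thm:gauss}(i), $\cT_c(\rho)$ is supported in
$[\kappa p(1-\sqrt c)^2,\infty)$.

For real $z$ below this half-line, \eqref{eq:Tc} holds by continuity, with
$m=m(z)>0$. Since $t/(1+ctm)\le t/(1+cm)$ for integers $t\ge0$,
\[
  z\le-\frac1m+\frac p{1+cm}\le(\sqrt p-\sqrt c)^2=p(1-\sqrt{\gamma_1})^2 .
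\]
Letting $z\uparrow\kappa p(1-\sqrt c)^2$ contradicts the choice of $\gamma_1$
and $p$. $\square$

\end{document}
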